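# PRIVATE TOP-k SELECTION UNDER GUMBEL NOISE: A SHORT PROOF BY SPLITTING EXPONENTIAL CLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The peeling algorithm with Gumbel noise selects $k$ queries and releases their indices together with their noisy values. For consistent queries, Anonymous (n.d.) bounds its privacy loss by adding a cost for the values to a cost for the indices. In this work, a short and self-contained proof is given that uses no composition theorem. Each round is a race of exponential clocks. Given two neighboring databases, every clock splits into a part that is the same for both and a part that is rescaled by a common factor. The whole output is therefore a randomized function of $k$ independent exponential variables. The resulting guarantee is stronger than the original one: the cost for the indices disappears, and the remaining bound is attained.

## 1 INTRODUCTION

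Selecting the best $k$ of $m$ queries is a basic task under differential privacy (DP). The usual peeling approach selects one query privately, removes it, and repeats. When the values are wanted too, they are usually perturbed afresh. Anonymous (n.d.), called the source paper below, instead adds Gumbel noise and releases the winning noisy value itself. Its main result, Theorem 4, states that for consistent queries this algorithm is $(\varepsilon_1+\varepsilon_2,\ \delta_k(\varepsilon_1)+\delta_k^{\mathrm{EM}}(\varepsilon_2))$-DP. The first term pays for the values and the second for the indices.

The proof there factors each round into a Gumbel mechanism and an exponential mechanism (EM). The values are handled by a sensitivity bound for a soft minimum, a composition theorem for trade-off functions, and convex duality. The indices are handled by the optimal non-adaptive composition theorem of Dong et al. (2020). Basic composition then joins the two bounds. This work keeps the index and the value together, which makes all of these steps unnecessary.

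### 1.1 Related Works

The link between Gumbel noise and exponential races is classical (see Maddison, 2016), as are the splitting and merging of exponential clocks (Kingman, 1993). Durfee & Rogers (2019) use Gumbel noise to release top-$k$ indices. Ding et al. (2020) show that several selection mechanisms can also release noisy gaps at no extra cost. Kuang et al. (2026) combine Gumbel peeling with fresh Gaussian noise for the values, and pay for the two steps separately.

The strategy of fixing two databases and simulating a mechanism from one simple pair of distributions rests on Blackwell (1953). It is used for DP composition by Kairouz et al. (2015), Murtagh & Vadhan (2016) and Dong et al. (2020). Separating out a data-independent component is also familiar from the analysis of shuffling (Balle et al., 2019). The algorithm, the function $\delta_k$ and its chi-square calculation are due to the source paper. What is added here is the reduction of the joint output to $k$ exponential variables, and an elementary comparison of the two orders of the databases. We know of no earlier proof of the guarantee besides that of the source paper.

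### 1.2 Contributions

- Theorem 4 of the source paper is proved from two elementary lemmas. No result of that paper and no composition theorem is assumed.
- The proof gives $(\varepsilon,\delta_k(\varepsilon))$-DP, with no EM term. This bound is optimal over consistent queries.
- The dependence of each round on earlier winners is handled directly. The original argument leaves this point unaddressed, since it quotes a non-adaptive formula and Dong et al. (2020) show that adaptivity can cost more in general.

**Notations:** Write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$. The Lebesgue measure of $I\subset\mathbb R$ is $|I|$. The exponential law with rate $\lambda$ is $\mathrm{Exp}(\lambda)$, and $P_\lambda=\mathrm{Exp}(\lambda)^k$ is the law of $k$ independent copies. The Gumbel (minimum) law $\mathrm{Gum}(b,\gamma)$ has survival function $z\mapsto\exp(-e^{(z-b)/\gamma})$. The distribution function of $\chi^2(2k)$ is $F$.

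**Mathematical details:** Appendices A–C contain the complete proof of the main result. Appendix D proves two supplementary facts.

## 2 Gumbel Differential Privacy

We first recall the two privacy notions involved.

**Definition 1** ($(\varepsilon,\delta)$-DP)**.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $P(\mathcal M(\mathcal D)\in A)\le e^\varepsilon P(\mathcal M(\mathcal D')\in A)+\delta$ for every ordered pair of neighboring databases and every event $A$.*

For laws $P,Q$ with densities $p,q$, put

$$H_\varepsilon(P\|Q)=\int(p-e^\varepsilon q)_+=\sup_{0\le\phi\le1}\big(\mathbb E_P\phi-e^\varepsilon\,\mathbb E_Q\phi\big).\tag{1}$$

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a randomized level-$\alpha$ test of $P$ against $Q$ (Dong et al., 2022).

**Definition 2** ($(k,\mu)$-GumDP (Anonymous, n.d.))**.** *Let $B_\mu^k$ be the largest convex function lying below both $T(\mathrm{Gum}(0,1)^k,\mathrm{Gum}(\mu,1)^k)$ and $T(\mathrm{Gum}(\mu,1)^k,\mathrm{Gum}(0,1)^k)$. A mechanism is $(k,\mu)$-GumDP if $T(\mathcal M(\mathcal D),\mathcal M(\mathcal D'))\ge B^k_\mu$ for all neighbors $\mathcal D,\mathcal D'$.*

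For $\mu>0$ and $\varepsilon\ge0$, the function in Corollary 2 of the source paper is

$$\delta_k(\varepsilon)=1-F(2e^{-\mu}\tau)-e^\varepsilon\big(1-F(2\tau)\big),\qquad \tau=\frac{k\mu+\varepsilon}{1-e^{-\mu}}.\tag{2}$$

It measures the effect of slowing $k$ exponential clocks by the factor $e^{\mu}$. Speeding them up by that factor has no larger effect.

**Lemma 1.** *For all $\mu>0$ and $\varepsilon\ge0$,*

$$H_\varepsilon(P_{e^{\mu}}\|P_1)\le H_\varepsilon(P_{e^{-\mu}}\|P_1)=\delta_k(\varepsilon).$$

## 3 Private top-k selection under Gumbel noise

Let $1\le k\le m$ and $\Delta,\gamma>0$, and put $\mu=\Delta/\gamma$. The real queries $h_1,\dots,h_m$ satisfy $|h_i(\mathcal D)-h_i(\mathcal D')|\le\Delta$ for all neighbors.

**Definition 3.** *The queries are consistent if, for each pair of neighbors, the differences $h_i(\mathcal D)-h_i(\mathcal D')$, $i\in[m]$, are all nonnegative or all nonpositive.*

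The statement of Theorem 4 in the source paper prints the family as $\{h_i\}_{i=1}^k$. We read it as the family of all $m$ input queries, which is the hypothesis used in its proof (Appendix J there).

### 3.1 The Peeling Algorithm as a Sequence of Races

The mechanism $\mathcal M$ under study is Algorithm 2 of the source paper.

> **Algorithm 1** Peeling with Gumbel noise
>
> **Input:** database $\mathcal D$, queries $h_1,\dots,h_m$, number of rounds $k$, scale $\gamma$.
>
> Start with $R=[m]$. For $j=1,\dots,k$:
> 1. Draw fresh independent $Z_i\sim\mathrm{Gum}(0,\gamma)$ for $i\in R$.
> 2. Let $y_j=\min_{i\in R}(h_i(\mathcal D)+Z_i)$, attained at $i_j$. Remove $i_j$ from $R$.
>
> **Output:** $(i_1,y_1),\dots,(i_k,y_k)$.

By the definition of the Gumbel law, $e^{(h_i(\mathcal D)+Z_i)/\gamma}$ is exponential with rate $w_i=e^{-h_i(\mathcal D)/\gamma}$. In the variable $t=e^{y/\gamma}$, a round thus reports which of several independent exponential clocks rings first, and when. We call this a *race with rates $(w_i)_{i\in R}$*. Its outcome $(i,t)$ has density

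$$w_ie^{-w_it}\prod_{l\in R\setminus\{i\}}e^{-w_lt}=w_i\exp\Big(-t\sum_{l\in R}w_l\Big),\qquad i\in R,\ t>0.\tag{3}$$

The key observation is that one exponential variable is enough to simulate a race whose rates have the form $\lambda u_i+v_i$.

**Lemma 2.** *Let $u_i,v_i\ge0$ and $u_i+v_i>0$ for $i\in R$. There is a randomized map, not depending on $\lambda$, which for every $\lambda>0$ turns $X\sim\mathrm{Exp}(\lambda)$ into the outcome of a race with rates $(\lambda u_i+v_i)_{i\in R}$.*

Consistency puts the rates of two neighboring databases in this form, with $\lambda=1$ for one and $\lambda=e^{\pm\mu}$ for the other. This gives the main result.

**Theorem 1.** *If the queries are consistent, then Algorithm 1 is $(\varepsilon,\delta_k(\varepsilon))$-DP for every $\varepsilon\ge0$. It is also $(k,\mu)$-GumDP.*

The additional term in the source paper is

$$\delta_k^{\mathrm{EM}}(\varepsilon)=\max_{0\le\ell\le k}\sum_{i=0}^k\binom ki p_\ell^{k-i}(1-p_\ell)^i\big(e^{kt_\ell-i\mu}-e^\varepsilon\big)_+,$$

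where $t_\ell=\min\{\mu,\frac{\varepsilon+(\ell+1)\mu}{k+1}\}$ and $p_\ell=\frac{e^{-t_\ell}-e^{-\mu}}{1-e^{-\mu}}\in[0,1]$. This term is nonnegative, and increasing either parameter in Definition 1 preserves the guarantee. So Theorem 1 with $\varepsilon=\varepsilon_1$ gives the original statement.

**Corollary 1** (Theorem 4 of the source paper)**.** *If the queries are consistent, then Algorithm 1 is $(\varepsilon_1+\varepsilon_2,\ \delta_k(\varepsilon_1)+\delta_k^{\mathrm{EM}}(\varepsilon_2))$-DP for all $\varepsilon_1,\varepsilon_2>0$.*

### 3.2 Privacy-Utility Comparison

The source paper calibrates $\gamma$ by optimizing over divisions $\varepsilon_1+\varepsilon_2\le\varepsilon$ of the budget. By Theorem 1, the single condition $\delta_k(\varepsilon)\le\delta$ suffices. Lemma 1 and (1) show that $\delta_k$ is nonincreasing in $\varepsilon$, so every scale allowed by the earlier calibration is still allowed. Part (a) below shows that the new condition cannot be relaxed for general consistent queries.

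**Corollary 2.** *Let $\varepsilon\ge0$.*

*(a) If some pair of neighbors has $h_i(\mathcal D)=h_i(\mathcal D')+\Delta$ for all $i$, then Algorithm 1 is not $(\varepsilon,\delta)$-DP for any $\delta<\delta_k(\varepsilon)$.*

*(b) Without any consistency assumption, Algorithm 1 is $(k\mu+\varepsilon,\delta_k(\varepsilon))$-DP.*

The case $k=1$ of part (b) is Theorem 3 of the source paper.

## 4 Conclusion

For consistent queries, distinguishing two neighboring databases from the output of Gumbel peeling is no easier than distinguishing two rates from $k$ exponential samples. This reduction replaces the separate analyses of indices and values, and it gives the exact worst-case guarantee. The exact guarantee without consistency is not determined here.

## REFERENCES

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under double-blind review, n.d.

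Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Zeyu Ding, Yuxin Wang, Yingtai Xiao, Guanhong Wang, Danfeng Zhang, and Daniel Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592, 2020.

Jinshuo Dong, David Durfee, and Ryan Rogers. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020. Full version: arXiv:1909.13830.

Jinshuo Dong, Aaron Roth, and Weijie J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84(1):3–37, 2022.

David Durfee and Ryan Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

Peter Kairouz, Sewoong Oh, and Pramod Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.

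J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

Qi Kuang, Bowen Gang, and Yin Xia. Gaussian differentially private e-values: Construction, threshold calibration, and multiple testing. arXiv:2605.29388, 2026.

Chris J. Maddison. A Poisson process model for Monte Carlo. In *Perturbations, Optimization, and Statistics*. MIT Press, 2016.

Jack Murtagh and Salil Vadhan. The complexity of computing the optimal composition of differential privacy. In *TCC*, 2016.

## A Proof of Lemma 1

Let $s$ be the sum of the $k$ coordinates. Then $dP_\lambda/dP_1=\lambda^ke^{(1-\lambda)s}$, and $2\lambda s\sim\chi^2(2k)$ under $P_\lambda$. For $\lambda=e^{-\mu}$ the ratio exceeds $e^\varepsilon$ exactly when $s>\tau$. Hence

$$H_\varepsilon(P_{e^{-\mu}}\|P_1)=P_{e^{-\mu}}(s>\tau)-e^\varepsilon P_1(s>\tau)=\delta_k(\varepsilon).$$

For the inequality, note that under $P_1$ the variable $y=\ln s$ has density $g(y)=e^{ky-e^y}/(k-1)!$. Multiplying $g(y)$ by the likelihood ratio gives $g(y+\ln\lambda)$. Slicing by height, that is, using $(a-b)_+=\int_0^\infty\mathbf 1\{b\le z<a\}\,dz$ for $a,b\ge0$, we get

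$$H_\varepsilon(P_{e^{\pm\mu}}\|P_1)=\int_{\mathbb R}\big(g(y\pm\mu)-e^\varepsilon g(y)\big)_+dy=\int_0^{\max g}\big|(I_z\mp\mu)\setminus J_z\big|\,dz,\tag{4}$$

where $I_z=\{g>z\}\subseteq J_z=\{g>e^{-\varepsilon}z\}$.

Since $\ln g$ is concave and tends to $-\infty$ at both ends, each of these sets is an interval $(c-d,c+d)$ with $g(c-d)=g(c+d)$. This equation reads

$$e^c=\frac{kd}{\sinh d},$$

and the right side decreases in $d$. Thus the center of the wider interval $J_z$ is at or to the left of the center of $I_z$. It is therefore at least as close to the center of $I_z-\mu$ as to that of $I_z+\mu$. The overlap of two intervals of given lengths is nonincreasing in the distance between their centers, so

$$|(I_z-\mu)\setminus J_z|\le|(I_z+\mu)\setminus J_z|.$$

Substituting into (4) finishes the proof. ∎

## B Proof of Lemma 2

Let $U=\sum_{i\in R}u_i$ and $V=\sum_{i\in R}v_i$. Draw $Y\sim\mathrm{Exp}(1)$ independently of $X$, and report the time $t=\min\{X/U,\,Y/V\}$, where division by zero gives $+\infty$. If $X/U$ is the smaller, report index $i$ with probability $u_i/U$. Otherwise report $i$ with probability $v_i/V$.

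This rule does not involve $\lambda$. The density of its outcome at $(i,t)$ is

$$\frac{u_i}{U}\,\lambda Ue^{-\lambda Ut}e^{-Vt}+\frac{v_i}{V}\,Ve^{-Vt}e^{-\lambda Ut}=(\lambda u_i+v_i)\,e^{-(\lambda U+V)t},$$

where the first term is absent if $U=0$ and the second if $V=0$. This is (3) with $w_i=\lambda u_i+v_i$. ∎

## C Proof of Theorem 1

Fix an ordered pair of neighbors, and let $w_i=e^{-h_i(\mathcal D)/\gamma}$ and $w_i'=e^{-h_i(\mathcal D')/\gamma}$. By consistency and the sensitivity bound, there is a single $\theta\in\{e^{-\mu},e^{\mu}\}$ such that every $w_i$ lies between $w_i'$ and $\theta w_i'$. Hence $u_i=(w_i-w_i')/(\theta-1)$ and $v_i=w_i'-u_i$ are nonnegative, and

$$w_i=\theta u_i+v_i,\qquad w_i'=u_i+v_i.\tag{5}$$

Define a randomized map $K$ on inputs $(X_1,\dots,X_k)$ as follows. Start with $R=[m]$. In round $j$, apply the map of Lemma 2 for the current set $R$ to $X_j$, using fresh randomness, and obtain $(i_j,t_j)$. Output $(i_j,\gamma\ln t_j)$ and remove $i_j$ from $R$.

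Under $P_\lambda$, the variable $X_j$ is independent of the earlier rounds. Conditionally on those rounds, $(i_j,t_j)$ is therefore the outcome of a race with rates $(\lambda u_i+v_i)_{i\in R}$. By (5), the same map $K$ sends $P_\theta$ to the law of $\mathcal M(\mathcal D)$ and $P_1$ to the law of $\mathcal M(\mathcal D')$. For any event $A$, take $\phi(x)=P(K(x)\in A)$ in (1). Together with Lemma 1, this gives

$$P(\mathcal M(\mathcal D)\in A)-e^\varepsilon P(\mathcal M(\mathcal D')\in A)\le H_\varepsilon(P_\theta\|P_1)\le\delta_k(\varepsilon).$$

This proves the DP guarantee.

For the GumDP guarantee, composing any test with $K$ shows that $T(\mathcal M(\mathcal D),\mathcal M(\mathcal D'))\ge T(P_\theta,P_1)$. Taking logarithms turns $P_\lambda$ into $\mathrm{Gum}(-\ln\lambda,1)^k$. After a common translation, $T(P_\theta,P_1)$ is thus one of the two functions in Definition 2, and so it is at least $B_\mu^k$. ∎

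## D Proof of Corollary 2

(a) For this pair, Appendix C has $\theta=e^{-\mu}$ and all $v_i=0$. The input of $K$ can then be recovered from its output as $X_j=t_j\sum_{i\in R_j}u_i$, where $R_j=[m]\setminus\{i_1,\dots,i_{j-1}\}$. So $A=\{\sum_jX_j>\tau\}$ is an event determined by the output. By the first display of Appendix A,

$$P(\mathcal M(\mathcal D)\in A)-e^\varepsilon P(\mathcal M(\mathcal D')\in A)=\delta_k(\varepsilon).$$

(b) Let $Q$ be the output law of the algorithm run with the rates $\bar w_i=\max\{w_i,w_i'\}$. Since $e^{-\mu}\bar w_i\le w_i\le\bar w_i$, Appendix C with $\bar w$ in place of $w'$ gives

$$P(\mathcal M(\mathcal D)\in A)\le e^\varepsilon Q(A)+\delta_k(\varepsilon).$$

Since $w_i'\le\bar w_i\le e^\mu w_i'$, the density (3) for $\bar w$ is at most $e^\mu$ times that for $w'$, whatever the set $R$. Multiplying over the $k$ rounds gives $Q(A)\le e^{k\mu}P(\mathcal M(\mathcal D')\in A)$, and the claim follows. ∎
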